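\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,cite}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{specification}{Specification}
\DeclareMathOperator{\rad}{rad}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SADE}{$\mathcal{SADE}$}
\newcommand{\FRDE}{$\mathcal{FRDE}$}

\begin{document}
\title{Optimal Rates for Resilient Distributed Estimation\\ Through Adversary Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a network can estimate a vector parameter when any number of its agents may be adversarial and the others may raise an alarm. Chen, Kar, and Moura showed that, if the normal agents are connected and globally observable, then either an alarm is raised or the error is $o(t^{-\tau_0})$ for exponents $\tau_0$ below a design parameter $\tau<1/2$. We present a Self-Auditing Distributed Estimator (\SADE) that exchanges the same amount of information and needs no bound on the parameter. Under \SADE, either an alarm is raised or the error, in the information norm of the entire network, is almost surely at most $(1+o(1))\sqrt{2\log\log t/t}$. The constant $1$ cannot be improved, even by a fusion center facing no adversary. For Gaussian noise, we also find the exact minimax error that an attack can cause at a prescribed time, for every network and every tolerated detection delay. It is an explicit multiple of $\sqrt{2\log\log t/t}$.
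\end{abstract}

\section{Introduction}

In sensor networks, power grids, and teams of robots, each agent typically observes only part of an unknown parameter $\theta^*$. Distributed estimators recover the whole parameter through exchanges between neighbors~\cite{KMR}. When every agent cooperates, they can be asymptotically as accurate as a fusion center~\cite{KMP}.

A single agent that sends false messages can destroy this guarantee. Filtering out such messages requires redundant sensors and links. Without that redundancy, the normal agents can still ask for an alternative: either they detect the attack, or their estimates are correct. Chen, Kar, and Moura~\cite{CKM} obtained this alternative when the normal agents are connected and globally observable.

This paper addresses the quantitative question: how much accuracy can an adversary take away without being detected? We give two exact answers. In the almost sure rate of convergence, it can take away nothing. At a time of its own choosing, it can in general raise the error from order $t^{-1/2}$ to order $\sqrt{\log\log t/t}$, with a constant that we determine.

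\subsection{Literature Review}

The closest work is the Flag Raising Distributed Estimator (\FRDE) of~\cite{CKM}. It assumes a known bound on $\|\theta^*\|$ and compares neighboring estimates with a threshold of order $t^{-\tau}$, for a fixed $\tau<1/2$. Theorem~2 of~\cite{CKM} states that, if no flag is ever raised, the errors are almost surely $o(t^{-\tau_0})$ for all $\tau_0<\tau$. The false alarm bound of \FRDE{} diverges as $\tau\to1/2$. We know of no later improvement of this rate under the same hypotheses on the network.

Subsequent work on resilient estimation has mostly dispensed with the alarm by assuming more. Reference~\cite{SAGE} reaches every exponent below $1/2$ when the attack affects a limited set of measurements and no messages. Su and Shahrampour~\cite{Su} prove finite-time bounds against Byzantine agents under bounded noise and redundancy conditions. Mitra and Sundaram~\cite{Mitra} treat noiseless linear systems, and Roy et al.~\cite{Roy} derive rates for online linear estimation with adversarial measurements. Our hypotheses include networks in which no estimator without an alarm is consistent. The choice between computing correctly and detecting an adversary also appears in source coding~\cite{Anil}. The damage available to a stealthy attacker has been studied in stochastic control~\cite{Bai,Watermark}.

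We borrow several ideas. Our estimate update is the running consensus of~\cite{Braca}. Our third detection test checks that the sets of a confidence sequence~\cite{DR} intersect, a device used in adaptive estimation~\cite{Lepskii} and change detection~\cite{SR}. Our threshold is built by truncation and stitching~\cite{Howard}; see~\cite{Ruf,RMT} for related iterated logarithm bounds. Iterated logarithm lower bounds for sequential inference without adversaries go back to Farrell~\cite{Farrell}; see also~\cite{DH}. Our minimax analysis uses mixtures of Gaussian alternatives~\cite{Ingster}, the Chebyshev centers of optimal recovery~\cite{MR}, and broadcast with abort~\cite{GL}.

\subsection{Summary of Contributions}

Let $F$ be the information matrix of the entire network, let $\|v\|_F=(v^\top Fv)^{1/2}$, and let $\rho_t\sim\sqrt{2\log\log t/t}$. We develop the Self-Auditing Distributed Estimator (\SADE), in which each agent sends only its current estimate to its neighbors. Without adversaries, \SADE{} is asymptotically efficient and has any prescribed false alarm probability (Theorem~\ref{thm:null}). If the normal agents are connected and globally observable, then, almost surely, either one of them raises a flag or each of their estimates satisfies
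\[
\limsup_{t\to\infty}\ \|x_n(t)-\theta^*\|_F/\rho_t\le1
\]
(Theorem~\ref{thm:main}). This is the iterated logarithm bound of the centralized least squares estimator with \emph{all} sensors intact. It does not depend on the graph or on the number of adversaries, and it is optimal (Proposition~\ref{prop:as}). The theorem requires only finite noise variances, allows any $\theta^*\in\RR^M$, and bounds the detection delay. In return, each agent must be given $F$ during setup and must keep a few additional running statistics.

We then consider all protocols and ask for the error at time $t$ when the attack goes undetected until time $\nu t$, where $1\le\nu\le\infty$. For Gaussian noise, the minimax error is $\kappa_\nu\rho_t$, where $\kappa_\nu$ is the value of a finite-dimensional optimization problem (Theorem~\ref{thm:minimax}).

Section~\ref{sec:background} gives the model, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:analysis} the analysis. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

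\section{Background}\label{sec:background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\dagger$ for the pseudoinverse, and $\otimes$ for the Kronecker product. The agents $V=\{1,\dots,N\}$, $N\ge2$, form a simple undirected graph $G$. Its neighborhoods are $\Omega_n$, and its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. If a vector or matrix has one block of rows per agent, a subscript $\cX\subseteq V$ selects the blocks of the agents in $\cX$. A bar denotes the average over times $1,\dots,t$. Logarithms are natural, and
\[
\ell_t=\log\log(t+16)\ge1,\qquad \rho_t=\sqrt{2\ell_t/t}.
\]

\subsection{Sensing and Communication Model}

At times $t=1,2,\dots$, agent $n$ measures
\[
y_n(t)=H_n\theta^*+w_n(t),\qquad\theta^*\in\RR^M.
\]
Stacking over the agents gives $\mathbf y_t=H\theta^*+\mathbf w_t\in\RR^p$.

\begin{assumption}\label{as:noise}
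The noise is i.i.d.\ over time and independent across agents. It has mean zero and covariances $\Sigma_n\preceq I$.
\end{assumption}
\noindent The bound $\Sigma_n\preceq I$ is a normalization. An agent that knows a positive definite upper bound on $\Sigma_n$ multiplies its measurements by the inverse square root of that bound. The total noise variance, which calibrates false alarms in~\cite{CKM}, provides such a bound. If $\Sigma_n$ is known and nonsingular, the normalization gives $\Sigma_n=I$.

A set $\cX$ is \emph{connected} if it induces a connected subgraph. It is \emph{globally observable} if $H_\cX$ has full column rank.

\begin{assumption}\label{as:graph}
The set $V$ is connected and globally observable.
\end{assumption}
\noindent Put $F=H^\top H$, $\langle u,v\rangle_F=u^\top Fv$, and $\|v\|_F=\|Hv\|$. For a globally observable $\cX$, let
\[
\sigma_\cX=\min\{\|H_\cX v\|:\|v\|_F=1\}>0.
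\]
The centralized least squares estimate is $\widehat\theta_t=F^{-1}H^\top\overline{\mathbf y}_t$. Since $H\widehat\theta_t$ is an orthogonal projection of $\overline{\mathbf y}_t$,
\begin{equation}\label{eq:pyth}
\|\widehat\theta_t-\theta^*\|_F^2+\|\overline{\mathbf y}_t-H\widehat\theta_t\|^2=\|\overline{\mathbf w}_t\|^2.
\end{equation}

\begin{specification}\label{sp:local}
Agent $n$ knows $H_n$, $\Omega_n$, its own measurements, and the design parameters of Section~\ref{sec:param}. At each time it sends one vector in $\RR^M$ to its neighbors.
\end{specification}

\subsection{Threat Model}

The agents are split into a normal set $\cN$ and an adversarial set $\mathcal A$. The normal agents do not know the split.

\begin{specification}
Adversarial agents may collude and may send different, arbitrary messages to different neighbors. Their messages may depend on $\theta^*$, on the network, and on all of the noise.
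\end{specification}

\begin{assumption}\label{as:normal}
The set $\cN$ is connected and globally observable.
\end{assumption}
\noindent This is the hypothesis of~\cite[Theorem~2]{CKM}. It places no other limit on $|\mathcal A|$. We write $T$ for the first time at which a normal agent raises its flag, with $T=\infty$ if none does.

\section{Distributed Estimation and Adversary Detection}\label{sec:alg}

\subsection{\SADE{} Algorithm}

Agent $n$ starts with $x_n(0)=0$, with all messages at time $0$ equal to zero, and with its flag lowered. At each time $t\ge1$ it performs three steps.

\underline{Estimate Update}: With $m_{l,n}^{t-1}$ the last message received from $l$, agent $n$ computes
\begin{equation}\label{eq:update}
x_n(t)=\frac{t-1}{t}\Big(x_n(t-1)-\beta\sum_{l\in\Omega_n}\big(x_n(t-1)-m_{l,n}^{t-1}\big)\Big)+\frac NtF^{-1}H_n^\top y_n(t).
\end{equation}

\underline{Message Passing}: It sends $m_{n,l}^t=x_n(t)$ to every $l\in\Omega_n$. A missing message is read as zero.

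\underline{Adversary Detection}: If $t>c$, it computes the thresholds
\begin{equation}\label{eq:thresholds}
\varepsilon_n(t)=\frac{c\,\big(K\sqrt t+b_t+\|x_n(t)\|_F\big)}{t-c},\qquad\gamma_n(t)=b_t+\varepsilon_n(t).
\end{equation}
It raises its flag, permanently, if any of the following tests fails:
\begin{align}
\|x_n(t)-m_{l,n}^t\|_F&\le2\varepsilon_n(t)&&\text{for all }l\in\Omega_n,\label{eq:T1}\\
\|\overline y_n(t)-H_nx_n(t)\|&\le\gamma_n(t),\label{eq:T2}\\
\langle u,x_n(s)-x_n(t)\rangle_F&\le\gamma_n(s)+\gamma_n(t)&&\text{for all }c<s\le t,\ u\in U_s.\label{eq:T3}
\end{align}

Test~\eqref{eq:T1} compares the estimate with the neighbors, as \FRDE{} does. Test~\eqref{eq:T2} compares it with the agent's own data. Together they force the estimate toward $\theta^*$, although with a constant that depends on $\cN$. Test~\eqref{eq:T3} is the self-audit. It uses the later, more accurate estimates to check the earlier ones, and this removes the dependence on $\cN$.

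\subsection{Parameter Selection}\label{sec:param}

As in~\cite{CKM}, the parameters are fixed in a setup phase that is free of attacks. The agents receive $N$, $p$, and $F$, together with the following quantities.

\emph{Consensus parameters.} Choose $0<\beta\le1/\lambda_N$ and $c\ge N/(\beta\lambda_2)$. Since $\lambda_N\le N$ and $\lambda_2\ge4/N^2$~\cite{Mohar}, the choice $\beta=1/N$, $c=N^4/4$ is valid for every connected graph.

\emph{Audit directions.} Choose finite sets $U_1\subseteq U_2\subseteq\cdots$ whose union is a dense subset of the sphere $\{u:\|u\|_F=1\}$. Test~\eqref{eq:T3} needs one stored number per direction, the running maximum of $\langle u,x_n(s)\rangle_F-\gamma_n(s)$. The size of $U_t$ may grow arbitrarily slowly.

\emph{Noise boundary.} Choose a false alarm level $\delta\in(0,1)$ and put $K=\sqrt{12p/\delta}$. For $t\ge1$, let $k=k(t)=\lceil\ell_t\log(t+16)\rceil\ge3$, and let $t^+$ be the largest integer with $k(t^+)=k(t)$. Define
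\begin{align}
z_t&=\log\frac{3k\log^2k}{\delta}+p\log(3+2\log k),\nonumber\\
b_t&=\Big(1+\frac1{\log k}\Big)\frac{\sqrt{t^+}}{t}\Big(\sqrt{2z_t}+\frac{Kz_t}{3\ell_{t^+}}\Big)+\frac{2K\ell_t^{1/4}}{\sqrt t}.\label{eq:b}
\end{align}
We use only the following properties of $b_t$.

\begin{lemma}\label{lem:boundary}
We have $b_t/\rho_t\to1$. Under Assumption~\ref{as:noise},
\begin{equation}\label{eq:good}
\PP\big(\|\mathbf w_t\|\le K\sqrt t\ \text{ and }\ \|\overline{\mathbf w}_t\|\le b_t\ \text{ for all }t\ge1\big)\ge1-\delta.
\end{equation}
Since $\delta$ is arbitrary, $\limsup_t\|\overline{\mathbf w}_t\|/\rho_t\le1$ a.s.
\end{lemma}
\noindent The appendix contains the proof.

\section{Performance Analysis of \SADE}\label{sec:analysis}

Assumptions~\ref{as:noise} and~\ref{as:graph} hold throughout this section.

\subsection{Performance with No Adversarial Agents}

\begin{theorem}\label{thm:null}
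Let $\mathcal A=\emptyset$. For every $\theta^*\in\RR^M$, we have $\PP(T<\infty)\le\delta$ and, for every $n$,
\begin{equation}\label{eq:track}
\sqrt t\,\|x_n(t)-\widehat\theta_t\|_F\to0\quad\text{a.s.}
\end{equation}
In particular, if every $\Sigma_n=I$, then $\sqrt t\,(x_n(t)-\theta^*)$ is asymptotically normal with mean zero and covariance $F^{-1}$.
\end{theorem}
\noindent The false alarm bound covers all agents and all times. By~\eqref{eq:track}, each agent has the asymptotic accuracy of the fusion center.

\begin{IEEEproof}
Let $\boldsymbol\xi_t$ stack the vectors $tF^{1/2}x_n(t)$, and let $\mathbf g_t$ stack the vectors $F^{-1/2}H_n^\top y_n(t)$. Because $H_n^\top H_n\preceq F$,
\[
\|\mathbf g_t\|\le\|\mathbf y_t\|\le\|\theta^*\|_F+\|\mathbf w_t\|.
\]
With $W=I-\beta L$, the update~\eqref{eq:update} reads $\boldsymbol\xi_t=(W\otimes I_M)\boldsymbol\xi_{t-1}+N\mathbf g_t$. Hence
\[
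\boldsymbol\xi_t=N\sum_{s=1}^t(W^{t-s}\otimes I_M)\,\mathbf g_s.
\]
Let $\Pi=\mathbf 1\mathbf 1^\top/N$. If every power of $W$ in this sum is replaced by $\Pi$, every block becomes $tF^{1/2}\widehat\theta_t$. Also, $\|W^j-\Pi\|\le(1-\beta\lambda_2)^j$ for $j\ge0$. Summing the geometric series gives
\begin{equation}\label{eq:disagree}
\|x_n(t)-\widehat\theta_t\|_F\le\frac ct\Big(\|\theta^*\|_F+\max_{s\le t}\|\mathbf w_s\|\Big).
\end{equation}
A finite second moment and the Borel--Cantelli lemma give $\max_{s\le t}\|\mathbf w_s\|=o(\sqrt t)$ a.s. This proves~\eqref{eq:track}. Asymptotic normality follows from the central limit theorem for $\widehat\theta_t$.

Next, consider the event in~\eqref{eq:good} and a time $t>c$. By~\eqref{eq:disagree} and~\eqref{eq:pyth},
\[
\|x_n(t)-\widehat\theta_t\|_F\le D_t:=\frac ct\big(\|\theta^*\|_F+K\sqrt t\big),\qquad\|\widehat\theta_t-\theta^*\|_F\le b_t.
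\]
Thus $\|\theta^*\|_F\le\|x_n(t)\|_F+D_t+b_t$. Substituting this into the definition of $D_t$ and rearranging yields $D_t\le\varepsilon_n(t)$ for every $n$.

Any two estimates are within $2D_t$ of each other, so~\eqref{eq:T1} holds. By~\eqref{eq:pyth}, $\|\overline y_n(t)-H_n\widehat\theta_t\|\le b_t$, so~\eqref{eq:T2} holds. Finally, $\|x_n(t)-\theta^*\|_F\le\gamma_n(t)$ for all $t>c$, so~\eqref{eq:T3} holds. No flag is raised on this event.
\end{IEEEproof}

\subsection{Performance with Adversarial Agents}

The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:normal} hold, let $\theta^*\in\RR^M$, and put $C=1+(1+\sqrt{|\cN|})/\sigma_\cN$. With probability one, the following statements hold for all attacks and all $n\in\cN$.
\begin{enumerate}
\item If no normal agent ever raises a flag, then
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;\|x_n(t)-\theta^*\|_F\le1.
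\end{equation}
In that case, $\langle u,x_n(t)-\theta^*\rangle_F\le\gamma_n(t)$ for every $t>c$ and every $u\in U_t$.
\item For every $\nu\in[1,\infty)$ and $\epsilon>0$, there is a finite $t_0$, which depends on the noise but not on the attack, such that for $t\ge t_0$,
\begin{equation}\label{eq:delay}
T>\nu t\quad\Longrightarrow\quad\|x_n(t)-\theta^*\|_F\le\Big(1+\frac C{\sqrt\nu}+\epsilon\Big)\rho_t.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent Part~1 replaces the rate of~\cite[Theorem~2]{CKM} by the attack-free law of the iterated logarithm. The matrix $F$ includes the sensors of the adversarial agents. To stay undetected forever, these agents must therefore let the estimates be as accurate as if they had contributed honest data.

Part~2 with $\nu=1$ shows that the error is $O(\rho_t)$ up to the moment of detection. For larger $\nu$, it shows that an error above $(1+2\epsilon)\rho_t$ at a late time $t$ is detected by time $\max\{1,C^2/\epsilon^2\}\,t$.

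\begin{IEEEproof}
Fix a noise path with $\limsup_t\|\overline{\mathbf w}_t\|/\rho_t\le1$. By Lemma~\ref{lem:boundary}, almost every path has this property. The $o(\cdot)$ and $O(\cdot)$ terms below do not depend on the attack.

First, we bound the error at a time $t$ with $c<t<T$. Let
\[
e_t=\max_{l\in\cN}\|x_l(t)-\theta^*\|_F,\qquad\varepsilon_t^*=\max_{l\in\cN}\varepsilon_l(t).
\]
By~\eqref{eq:thresholds},
\begin{equation}\label{eq:eps}
\varepsilon^*_t\le\frac c{t-c}\big(K\sqrt t+b_t+\|\theta^*\|_F+e_t\big).
\end{equation}
Any $n,l\in\cN$ are joined by a path of normal agents. Applying~\eqref{eq:T1} along it gives $\|x_n(t)-x_l(t)\|_F\le2(N-1)\varepsilon_t^*$. With test~\eqref{eq:T2} at agent $l$, we obtain
\[
\|H_lx_n(t)-\overline y_l(t)\|\le b_t+2N\varepsilon_t^*.
\]
Stack these inequalities over $l\in\cN$, and use $\overline y_l(t)=H_l\theta^*+\overline w_l(t)$ and the definition of $\sigma_\cN$. This gives
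\begin{equation}\label{eq:stack}
\sigma_\cN\,e_t\le\sqrt{|\cN|}\,\big(b_t+2N\varepsilon_t^*\big)+\|\overline{\mathbf w}_t\|.
\end{equation}
Substitute~\eqref{eq:eps} into~\eqref{eq:stack}. The coefficient of $e_t$ on the right is $O(1/t)$, so for large $t$ this term can be moved to the left. Since $b_t\sim\rho_t$ and $t^{-1/2}=o(\rho_t)$, we get
\begin{equation}\label{eq:crude}
e_t\le(C-1+o(1))\rho_t,\qquad\gamma_n(t)=(1+o(1))\rho_t.
\end{equation}

Second, we apply the self-audit. Let $c<t\le t'<T$ and $u\in U_t$. Test~\eqref{eq:T3} at time $t'$ gives
\begin{equation}\label{eq:audit}
\langle u,x_n(t)-\theta^*\rangle_F\le\gamma_n(t)+\gamma_n(t')+e_{t'}.
\end{equation}
If $T>\nu t$, take $t'=\lfloor\nu t\rfloor$. Then $\rho_{t'}\sim\rho_t/\sqrt\nu$, and~\eqref{eq:crude} bounds the right side of~\eqref{eq:audit} by $(1+C/\sqrt\nu+o(1))\rho_t$. The sets $U_t$ increase to a dense subset of a compact sphere. Therefore $\max_{u\in U_t}\langle u,v\rangle_F\ge(1-o(1))\|v\|_F$, uniformly in $v$. This proves~\eqref{eq:delay}.

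If $T=\infty$, then~\eqref{eq:delay} applies for every $\nu$ and $\epsilon$, which proves~\eqref{eq:main}. The last claim of Part~1 follows by letting $t'\to\infty$ in~\eqref{eq:audit} and using~\eqref{eq:crude}.
\end{IEEEproof}

Density of the audit directions was used only to pass to the norm. If $U_t$ is a fixed finite set, the agents store a fixed number of values, and the bounds hold along those directions. For example, the $2M$ directions $\pm F^{-1}\mathbf e_i/\sqrt{(F^{-1})_{ii}}$, where $\mathbf e_i$ is the $i$th coordinate vector, give the centralized constant $\sqrt{(F^{-1})_{ii}}$ in each coordinate.

The constant in~\eqref{eq:main} is optimal for a reason unrelated to security. The next statement is in the spirit of~\cite{Farrell}, and we prove it in the appendix for completeness.

\begin{proposition}\label{prop:as}
Let the noise be standard Gaussian. Let $\widetilde\theta_t$ be any sequence of possibly randomized estimators based on $\mathbf y_1,\dots,\mathbf y_t$. For Lebesgue almost every $\theta^*$, we have $\limsup_t\|\widetilde\theta_t-\theta^*\|_F/\rho_t\ge1$ a.s.
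\end{proposition}

\subsection{Minimax Error at a Prescribed Time}

Without adversaries, the error reaches order $\rho_t$ only at rare, random times. At a prescribed time it has order $t^{-1/2}$. We now show that an adversary can choose when the large error occurs, and we find its exact size.

In this subsection the noise is standard Gaussian, and $\theta^*$ lies in a set $\Theta$ with nonempty interior. We drop Specification~\ref{sp:local}. A \emph{protocol} may use full knowledge of $G$ and $H$, private randomness, and messages of any size between neighbors. It has \emph{level} $\delta$ if $\PP(T<\infty)\le\delta$ for every $\theta^*\in\Theta$ when $\mathcal A=\emptyset$.

Fix an agent $n$. Let $\mathscr S$ be a nonempty family of connected, globally observable sets that contain $n$. These are the possible normal sets; for instance, $\mathscr S$ may contain all such sets, or only those that omit at most $f$ agents. For $\nu\in[1,\infty]$, define
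\[
\mathcal R_t(\kappa,\nu)=\sup\ \PP\big(T>\nu t,\ \|x_n(t)-\theta^*\|_F>\kappa\rho_t\big).
\]
The supremum is over $\theta^*\in\Theta$, $\cN\in\mathscr S$, and all attacks. For $\nu=\infty$, the event $T>\nu t$ means $T=\infty$.

For $r\in\RR^p$ and $\cX\in\mathscr S$, let
\begin{align}
a_\cX(r)&=H_\cX^\dagger r_\cX,\qquad d_\cX(r)=\|r_\cX-H_\cX a_\cX(r)\|,\nonumber\\
q_{\cX,\nu}(r)^2&=\min_{v\in\RR^M}\ \|r-Hv\|^2+(\nu-1)\|H_\cX(a_\cX(r)-v)\|^2\qquad(\nu<\infty),\label{eq:q}
\end{align}
and let $q_{\cX,\infty}(r)=\|r-Ha_\cX(r)\|$. The map $a_\cX$ is linear, and $d_\cX$ and $q_{\cX,\nu}$ are seminorms. Let $\rad$ denote the radius of the smallest $\|\cdot\|_F$-ball containing a set, with $\rad\emptyset=0$. Define
\begin{equation}\label{eq:kappa}
\kappa_\nu=\sup_{r\in\RR^p}\ \rad\big\{a_\cX(r):\ \cX\in\mathscr S,\ d_\cX(r)=0,\ q_{\cX,\nu}(r)\le1\big\}.
\end{equation}
Each point $a_\cX(r)$ in this set is within $1/\sigma_\cX$ of $H^\dagger r$, so $\kappa_\nu$ is finite.

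Here $r$ represents the averaged data in units of $\rho_t$. If $d_\cX(r)=0$, the set $\cX$ could be the normal set, with parameter $a_\cX(r)$. The quantity $q_{\cX,\nu}(r)$ measures the least evidence of an attack that would then be visible at time $\nu t$.

\begin{theorem}\label{thm:minimax}
Let $\delta\in(0,1)$ and $\nu\in[1,\infty]$.
\begin{enumerate}
\item If $\kappa>\kappa_\nu$, some protocol of level $\delta$ has $\mathcal R_t(\kappa,\nu)\to0$.
\item If $0\le\kappa<\kappa_\nu$, every protocol of level $\delta$ has $\limsup_t\mathcal R_t(\kappa,\nu)\ge(1-\delta)/(M+1)$.
\item We have $\kappa_\nu>0$ if and only if some $\cX,\mathcal Y\in\mathscr S$ have an intersection that is not globally observable.
\end{enumerate}
\end{theorem}
\noindent Thus $\kappa_\nu\rho_t$ is the minimax error, for every false alarm level. The condition in Part~3 is a failure of the redundancy familiar from secure state estimation~\cite{Fawzi}. Whenever it holds, no protocol attains order $t^{-1/2}$ uniformly over undetected attacks, and the order in~\eqref{eq:delay} is optimal. The attacks in Part~2 only add deterministic biases to the adversaries' own measurements. The protocol in Part~1 floods the network with measurements, so it serves as a benchmark and does not replace \SADE.

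Part~2 rests on the next lemma, which says that a small bias at an unknown time scale cannot be detected. Its proof is in the appendix.

\begin{lemma}\label{lem:mixture}
Let $t_k=k!$, and fix $\Lambda\ge1$, $B>0$, and $0\le q<1$. For each $k$, let $h_k(1),h_k(2),\dots$ be vectors in $\RR^p$ that vanish after time $\Lambda t_k$ and satisfy
\[
\|h_k(s)\|\le B\rho_{t_k},\qquad\sum_s\|h_k(s)\|^2\le2q^2\ell_{t_k}.
\]
Let $k$ be uniform on $\{k_0+1,\dots,2k_0\}$ and independent of the standard Gaussian noise. As $k_0\to\infty$, the total variation distance between the laws of $(\mathbf w_s+h_k(s))_{s\ge1}$ and $(\mathbf w_s)_{s\ge1}$ tends to zero.
\end{lemma}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:minimax}, Part 1)]
It suffices to treat finite $\nu$. Indeed, for $1<\nu<\infty$ and any $v$,
\[
q_{\cX,\infty}(r)\le\|r-Hv\|+\sigma_\cX^{-1}\|H_\cX(a_\cX(r)-v)\|.
\]
The Cauchy--Schwarz inequality then gives $q_{\cX,\infty}\le\big(1+\sigma_\cX^{-2}/(\nu-1)\big)^{1/2}q_{\cX,\nu}$. By homogeneity, $\limsup_{\nu\to\infty}\kappa_\nu\le\kappa_\infty$. Moreover, $\mathcal R_t(\kappa,\infty)\le\mathcal R_t(\kappa,\nu)$. Now fix a finite $\nu$ and a small $\epsilon>0$.

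\emph{Relaying.} Each measurement $y_l(s)$ is sent with the tag $(l,s)$. Every agent keeps and forwards the first value it obtains for each tag. It raises its flag if it sees two different values for one tag, counting its own measurements, or if it has no value by time $s+N$. Without adversaries, neither can happen. If $T>s+N$, agent $n$ holds a complete vector $\widetilde{\mathbf y}_s$. By induction along paths in $\cN$, this vector agrees with $\mathbf y_s$ on the blocks of $\cN$.

\emph{Detection.} Let $s'=\lceil\nu s\rceil$. Let $\rho_sr$ be the average of the relayed data over times $1,\dots,s$, and let $\rho_sr'$ be their average over times $s+1,\dots,s'$. For $\nu=1$, omit all terms that involve this second period. For each $s\ge s_0$, agent $n$ raises its flag at time $s'+N$ unless
\begin{equation}\label{eq:test}
\min_v\ \|r-Hv\|^2+(\nu-1)\|r'-Hv\|^2\le(1+\epsilon)^2.
\end{equation}
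Suppose that $\mathcal A=\emptyset$, and put $S_s=\sum_{j\le s}\mathbf w_j$. The choice $v=\theta^*/\rho_s$ bounds the left side of~\eqref{eq:test} by
\begin{equation}\label{eq:energy}
\frac1{2\ell_s}\Big(\frac{\|S_s\|^2}s+\frac{\|S_{s'}-S_s\|^2}{s'-s}\Big).
\end{equation}
Realize $S_s$ as a standard Brownian motion in $\RR^p$. Strassen's theorem~\cite{Strassen} states that, a.s., the uniform distance from $u\mapsto S_{mu}/\sqrt{2m\log\log m}$ to the set
\[
\Big\{f:[0,1]\to\RR^p\ \text{absolutely continuous},\ f(0)=0,\ \int_0^1\|f'\|^2\le1\Big\}
\]
tends to zero as $m\to\infty$. Every $f$ in this set satisfies $\|f(u)\|^2/u+\|f(1)-f(u)\|^2/(1-u)\le1$ for $0<u<1$, and $\|f(1)\|\le1$. Taking $m=s'$ and $u=s/s'\to1/\nu$ shows that the limit superior of~\eqref{eq:energy} is at most $1$ a.s. A large enough $s_0$, independent of $\theta^*$, therefore gives level $\delta$.

\emph{Estimation.} At time $t$, let $s=t-N-1$, so that $s'+N\le\nu t$. Agent $n$ forms
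\[
\mathscr S'=\big\{\cX\in\mathscr S:\ d_\cX(r)\le\epsilon,\ q_{\cX,\nu}(r)\le1+(1+2\sqrt\nu)\epsilon\big\}.
\]
It outputs $\rho_s$ times the center of the smallest ball containing $\{a_\cX(r):\cX\in\mathscr S'\}$. If this is undefined, it outputs zero.

With probability tending to one, the averages of $\mathbf w$ over the two periods both have norm at most $\epsilon\rho_s$. This event does not depend on $\theta^*$, $\cN$, or the attack. Suppose that it occurs, that $s\ge s_0$, and that $T>\nu t$. Put $a^*=\theta^*/\rho_s$. Both $r_\cN$ and $r'_\cN$ are within $\epsilon$ of $H_\cN a^*$, so
\begin{equation}\label{eq:truth}
d_\cN(r)\le\epsilon,\qquad\|H_\cN(a_\cN(r)-a^*)\|\le\epsilon.
\end{equation}
For the minimizer $v$ in~\eqref{eq:test}, it follows that $\|H_\cN(a_\cN(r)-v)\|\le\|r'-Hv\|+2\epsilon$. Hence $q_{\cN,\nu}(r)\le1+\epsilon+2\sqrt{\nu-1}\,\epsilon$, and $\cN\in\mathscr S'$.

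Let $\mathcal L$ be the subspace on which $d_\cX$ vanishes for all $\cX\in\mathscr S'$. The function $\max_{\cX\in\mathscr S'}d_\cX$ is a norm on $\RR^p/\mathcal L$, and there are finitely many possible families $\mathscr S'$. Hence some $r^0\in\mathcal L$ has $\|r-r^0\|=O(\epsilon)$, with a constant depending only on $H$ and $\mathscr S$. For $\cX\in\mathscr S'$, we then have
\[
d_\cX(r^0)=0,\qquad q_{\cX,\nu}(r^0)\le1+O(\epsilon),\qquad\|a_\cX(r)-a_\cX(r^0)\|_F=O(\epsilon).
\]
By~\eqref{eq:kappa} and homogeneity, $\{a_\cX(r):\cX\in\mathscr S'\}$ has radius at most $\kappa_\nu+O(\epsilon)$. This set contains $a_\cN(r)$. By~\eqref{eq:truth}, the estimation error is at most $(\kappa_\nu+O(\epsilon))\rho_s$. Since $\rho_s\sim\rho_t$, a small enough $\epsilon$ proves Part~1.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:minimax}, Parts 2 and 3)]
Let $\kappa<\kappa_\nu$, and choose $r$ for which the radius in~\eqref{eq:kappa} exceeds $\kappa$. After shrinking $r$ slightly, we may assume that the sets $\cX$ responsible for this radius have $q_{\cX,\nu}(r)<1$. By Helly's theorem, we can select $J\le M+1$ of them, $\cX_1,\dots,\cX_J$, so that the closed balls of radius $\kappa$ around the points $a_j=a_{\cX_j}(r)$ have no common point.

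For finite $\nu$, let $\Lambda=\nu$ and let $v_j$ attain the minimum in~\eqref{eq:q} for $\cX_j$. For $\nu=\infty$, let $\Lambda=1$ and $v_j=a_j$. Let $r^j\in\RR^p$ have blocks $H_la_j$ for $l\in\cX_j$ and $H_lv_j$ for $l\notin\cX_j$.

\emph{The attacks.} Let $Q^j_{\vartheta,t}$ be the law of the execution in which all $N$ agents run the protocol on the inputs
\[
\mathbf w_s+H\vartheta+\rho_t\cdot
\begin{cases}
r,&s\le t,\\
r^j,&t<s\le\Lambda t,\\
Hv_j,&s>\Lambda t.
\end{cases}
\]
Let $T'$ be the first time at which any of the $N$ agents raises a flag in this execution. Until time $\nu t$, the inputs of the agents in $\cX_j$ are genuine measurements of $\vartheta+\rho_ta_j$. Until that time, then, the execution is an attack with $\cN=\cX_j$ and $\theta^*=\vartheta+\rho_ta_j$, and $T\ge T'$. Define
\[
E_j=\{\|x_n(t)-\vartheta-\rho_ta_j\|_F>\kappa\rho_t\}.
\]
Provided that $\vartheta+\rho_ta_j\in\Theta$, we obtain
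\begin{equation}\label{eq:risk}
\mathcal R_t(\kappa,\nu)\ge Q^j_{\vartheta,t}(E_j,\ T'=\infty).
\end{equation}
The $J$ laws coincide up to time $t$. By the choice of the $a_j$, at least one $E_j$ always occurs.

\emph{The attacks are rarely detected.} The inputs under $Q^j_{\vartheta,t}$ are attack-free measurements of $\vartheta+\rho_tv_j$ plus a deterministic shift. The shift does not depend on $\vartheta$, vanishes after time $\Lambda t$, and has terms of size $O(\rho_t)$. Its total squared norm is at most
\[
t\rho_t^2\big(\|r-Hv_j\|^2+(\Lambda-1)\|H_{\cX_j}(a_j-v_j)\|^2\big)=2\ell_t\,q_{\cX_j,\nu}(r)^2.
\]
Draw $\vartheta$ uniformly from a closed ball in the interior of $\Theta$. Independently, draw $k$ as in Lemma~\ref{lem:mixture}, and put $t=t_k$. Let $\overline Q^j$ be the resulting joint law of $\vartheta$, $k$, and the execution. Let $\overline P$ be the law of the attack-free execution with $\theta^*=\vartheta$.

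As $k_0\to\infty$, the law of $\vartheta+\rho_{t_k}v_j$ given $k$ approaches that of $\vartheta$ in total variation, uniformly in $k$. We may therefore replace the former by the latter and apply Lemma~\ref{lem:mixture} for each $\vartheta$. It follows that the law of the execution under $\overline Q^j$ converges to $\overline P$ in total variation.

\emph{Conclusion.} Fix $s$, and let $k_0$ be large enough that $t_k\ge s$ and~\eqref{eq:risk} applies. The events $E_j\cap\{T'>s\}$ are determined by time $t_k$ and together cover $\{T'>s\}$. Therefore
\[
J\max_{k_0<k\le2k_0}\mathcal R_{t_k}(\kappa,\nu)\ \ge\ \sum_j\overline Q^j(E_j,\ T'=\infty)\ \ge\ \overline Q^1(T'>s)-\sum_j\overline Q^j(s<T'<\infty).
\]
As $k_0\to\infty$, the right side tends to $\overline P(T'>s)-J\,\overline P(s<T'<\infty)$. As $s\to\infty$, this tends to $\overline P(T'=\infty)\ge1-\delta$. Part~2 follows.

For Part~3, note that $d_\cX(r)=d_{\mathcal Y}(r)=0$ implies $H_{\cX\cap\mathcal Y}(a_\cX(r)-a_{\mathcal Y}(r))=0$. If all intersections are globally observable, each set in~\eqref{eq:kappa} has at most one point, so $\kappa_\nu=0$. Conversely, let $H_{\cX\cap\mathcal Y}\Delta=0$ with $\Delta\ne0$. Put $r_l=H_l\Delta$ for $l\in\cX$ and $r_l=0$ otherwise. For small $\Delta$, the set in~\eqref{eq:kappa} contains both $\Delta$ and $0$, so $\kappa_\nu>0$.
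\end{IEEEproof}

\section{Example}\label{sec:example}

We evaluate the trade-off between accuracy and detection delay in closed form. Let $G$ be a star with center $n$ and $S\ge2$ leaves, and let $M=1$. The center has $H_n=0$, and each leaf has $H_l=1$, so $F=S$. Let $\mathscr S$ consist of the sets containing the center and at least one leaf.

In one dimension, the radius in~\eqref{eq:kappa} is determined by two points, say $\Delta$ apart. Passing to a smaller set $\cX$ does not increase $q_{\cX,\nu}$, so we may take the points to come from the single leaves $1$ and $2$. After a translation, $r_1=\Delta/2$, $r_2=-\Delta/2$, and $r_n=0$. The larger of the two values of $q_{\cX,\nu}$ is a convex, even function of the remaining entries of $r$. It is therefore smallest when they vanish. In that case,
\[
q_{\cX,\nu}(r)^2=\min_v\ \frac{\Delta^2}2+Sv^2+(\nu-1)\Big(\frac\Delta2-v\Big)^2=\frac{S\Delta^2}4\Big(\frac2S+\frac{\nu-1}{S+\nu-1}\Big).
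\]
The radius is $\sqrt S\,\Delta/2$, and so
\[
\kappa_\nu=\Big(\frac2S+\frac{\nu-1}{S+\nu-1}\Big)^{-1/2},\qquad\kappa_1=\sqrt{\frac S2},\qquad\kappa_\infty=\sqrt{\frac S{S+2}}.
\]
If the alarm must be immediate, the constant grows with the size of the network. Some dependence on the network in~\eqref{eq:delay} is therefore unavoidable. A delay factor $\nu$ of order $S$ keeps the constant bounded. Finally, $\kappa_\infty\to1$ as $S\to\infty$. Thus, even at a prescribed time, no constant below $1$ is valid for all networks.

\section{Conclusion}\label{sec:conclusion}

We have found the optimal rate for distributed estimation with adversary detection. When the normal agents are connected and globally observable, \SADE{} either raises an alarm or obeys the iterated logarithm bound of an attack-free fusion center, with the same constant. For Gaussian noise, we have also determined the minimax error at a prescribed time as a function of the network and the detection delay. The sharp constants are asymptotic. The ratio $b_t/\rho_t$ converges slowly, and we have not tuned the thresholds for short horizons. It remains open whether $\kappa_\nu$ can be attained on every network with the local knowledge of Specification~\ref{sp:local}.

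\appendix

\subsection{Proof of Lemma~\ref{lem:boundary}}
\begin{IEEEproof}
From $\ell_t\log(t^++16)\le k(t)<\ell_t\log(t+16)+1$, we get $t^++16\le e^{1/\ell_t}(t+16)$. Hence $t^+\sim t$. Also, $z_t\sim\log k(t)\sim\ell_t$. Then~\eqref{eq:b} gives $b_t\sim\rho_t$.

Let $A_j=K\sqrt j/\ell_j$, which is increasing in $j$. Write $\mathbf w_j=X_j+Y_j+Z_j$, where the three terms are $\mathbf w_j$ restricted to the events
\[
\|\mathbf w_j\|\le A_j,\qquad A_j<\|\mathbf w_j\|\le K\sqrt j,\qquad\|\mathbf w_j\|>K\sqrt j,
\]
respectively. Put $\zeta=\|\mathbf w_1\|^2/K^2$, so that $\EE\zeta\le p/K^2$.

\emph{Large terms.} The probability that some $Z_j$ is nonzero is at most $\sum_j\PP(\zeta>j)\le p/K^2$. Moreover, $\|\EE Z_j\|\le p/(K\sqrt j)$, so
\[
\sum_{j\le t}\|\EE Z_j\|\le2p\sqrt t/K\le K\sqrt t.
\]

\emph{Intermediate terms.} Let $g_t=K\sqrt t\,\ell_t^{1/4}$, which is increasing. The H\'ajek--R\'enyi--Chow inequality~\cite{Chow}, applied to the squared norm of the centered sums, gives
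\[
\PP\Big(\exists t:\Big\|\sum_{j\le t}(Y_j-\EE Y_j)\Big\|>g_t\Big)\le\sum_j\frac{\EE\|Y_j\|^2}{g_j^2}=\EE\Big[\zeta\sum_{j:\ \zeta\le j<\zeta\ell_j^2}\frac1{j\,\ell_j^{1/2}}\Big].
\]
In the inner sum, $\ell_j^{-1/2}<(\zeta/j)^{1/4}$. That sum is thus at most $\zeta^{1/4}\sum_{j\ge\max\{1,\zeta\}}j^{-5/4}\le5$. The probability is at most $5p/K^2$.

\emph{Small terms.} We use the maximal form of Bernstein's inequality, which follows from~\cite[Theorem~2.10]{BLM} and Doob's inequality. If $\eta_j$ are independent with $|\eta_j|\le A$ and $\EE\eta_j^2\le1$, then
\[
\PP\Big(\max_{t\le m}\sum_{j\le t}(\eta_j-\EE\eta_j)>\sqrt{2mz}+Az/3\Big)\le e^{-z}.
\]
Fix a value $k$ of $k(t)$. The quantities $t^+$ and $z_t$ depend on $t$ only through $k$. The unit sphere of $\RR^p$ has a $(1+\log k)^{-1}$-net with at most $(3+2\log k)^p$ points. For this net, $\|v\|\le(1+1/\log k)\max_uu^\top v$ for all $v$.

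Apply Bernstein's inequality to $\eta_j=u^\top X_j$ for each $u$ in the net, with $m=t^+$, $A=A_{t^+}$, and $z=z_t$. Outside an event of probability $\delta/(3k\log^2k)$, every $t$ with $k(t)=k$ satisfies
\[
\Big\|\sum_{j\le t}(X_j-\EE X_j)\Big\|\le\Big(1+\frac1{\log k}\Big)\sqrt{t^+}\Big(\sqrt{2z_t}+\frac{Kz_t}{3\ell_{t^+}}\Big).
\]
These probabilities sum, over $k\ge3$, to at most $\delta/(3\log2)<\delta/2$.

The total exceptional probability is at most $6p/K^2+\delta/2=\delta$. Outside the exceptional events, every $Z_j$ vanishes, and
\[
\mathbf w_j=(X_j-\EE X_j)+(Y_j-\EE Y_j)-\EE Z_j.
\]
Adding the three bounds gives $t\|\overline{\mathbf w}_t\|\le tb_t$ for all $t$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:as}}
\begin{IEEEproof}
Give $\theta^*$ a centered Gaussian prior with covariance $F^{-1}$. Fix $u$ with $\|u\|_F=1$, and put $\phi=\langle u,\theta^*\rangle_F$. Let $\mathcal F_t$ be generated by the data up to time $t$ and the estimator's randomness, and let $\mu_t=\EE[\phi\mid\mathcal F_t]$. Then $\phi-\mu_t$ is centered Gaussian with variance $1/(t+1)$.

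Fix an integer $B\ge2$, and let $s_k=B^k-1$. The increment $\mu_{s_{k+1}}-\mu_{s_k}$ is independent of $\mathcal F_{s_k}$ and is centered Gaussian with variance $(1-1/B)B^{-k}$. Given $\mathcal F_{s_k}$, the event
\[
\big|\mu_{s_{k+1}}-\langle u,\widetilde\theta_{s_k}\rangle_F\big|\ge\sqrt{2(1-1/B)B^{-k}\log k}
\]
therefore has probability at least that of a standard Gaussian exceeding $\sqrt{2\log k}$. This is of order $1/(k\sqrt{\log k})$, which is not summable. By L\'evy's conditional Borel--Cantelli lemma, the event occurs infinitely often a.s.

By the first Borel--Cantelli lemma, $|\mu_{s_{k+1}}-\phi|\le\sqrt{4B^{-k-1}\log k}$ for all large $k$ a.s. Since $\rho_{s_k}\sim\sqrt{2B^{-k}\log k}$, we conclude that
\[
\limsup_t\|\widetilde\theta_t-\theta^*\|_F/\rho_t\ge\sqrt{1-1/B}-\sqrt{2/B}\quad\text{a.s.}
\]
Let $B\to\infty$, and apply Fubini's theorem to the prior.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:mixture}}
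\begin{IEEEproof}
Note that $\ell_{t_k}\sim\log k$. The part of $h_k$ at times $s\le\Lambda t_{k-1}$ has squared norm at most
\[
\Lambda t_{k-1}B^2\rho_{t_k}^2=O(k^{-1}\log k).
\]
By Pinsker's inequality, deleting this part changes the shifted law by $o(1)$ in total variation.

After the deletion, the shifts $h_k$ have disjoint supports. Under the unshifted law, their likelihood ratios $L_k$ are therefore independent with mean one. Choose $\alpha\in(1,2]$ with $\alpha q^2<1$. For $k_0<k\le2k_0$,
\[
\EE L_k^\alpha=\exp\Big(\frac{\alpha(\alpha-1)}2\sum_s\|h_k(s)\|^2\Big)\le k_0^{\alpha(\alpha-1)q^2+o(1)}.
\]
The von Bahr--Esseen inequality~\cite{vBE} states that $\EE|\sum_k\eta_k|^\alpha\le2\sum_k\EE|\eta_k|^\alpha$ for independent centered variables $\eta_k$. Since $\EE|L_k-1|^\alpha\le2\EE L_k^\alpha$, it gives
\[
\EE\Big|\frac1{k_0}\sum_{k=k_0+1}^{2k_0}L_k-1\Big|^\alpha\le4\,k_0^{(\alpha-1)(\alpha q^2-1)+o(1)}\to0.
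\]
The likelihood ratio of the mixture thus tends to $1$ in mean, which proves the claim.
\end{IEEEproof}

\end{document}
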